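# UNIVERSAL CONSISTENCY OF SEMI-RECURSIVE ESTIMATES ON GREEDY ONLINE TREES: THE CRITICAL BATCH SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression tree in $\mathbb R^d$ is grown from independent copies of $(X,Y)$. A leaf of depth $j$ waits for $L_j\ge 2d+1$ new observations and is then cut by the axis-parallel least squares rule of CART, with arbitrary tie-breaking. We prove that the semi-recursive partitioning estimate on this tree is strongly consistent $P_X$-almost everywhere for every distribution with $E|Y|<\infty$ if $\sum 1/L_j=\infty$, and for every distribution with $EY^2<\infty$ if $\sum(\log L_j)/L_j=\infty$. For $d\ge2$ and nondecreasing $(L_j)$ the latter condition is necessary, even for a uniform design and noise-free binary responses. We also extend Walk's strong law from deterministic nested partitions to nested partitions that depend arbitrarily on past data, provided the cell of the query point is visited infinitely often.

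*Key words and phrases:* Regression trees, CART, semi-recursive estimation, strong universal pointwise consistency, data-dependent partitions, Hellinger distance, change of measure.

## 1. Introduction

Let $Z=(X,Y)$, $Z_1=(X_1,Y_1)$, $Z_2=(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $E|Y|<\infty$. Write $\mu$ for the law of $X$, $m(x)=E(Y\mid X=x)$ for the regression function, and $I$ for indicators. "Mod $\mu$" means for $\mu$-almost every $x$.

Estimates $m_n$ based on $Z_1,\dots,Z_n$ are *strongly universally pointwise consistent* if a.s. $m_n(x)\to m(x)$ mod $\mu$ whenever $E|Y|<\infty$. They are *strongly* [*weakly*] *universally consistent* if $\int(m_n-m)^2d\mu\to0$ a.s. [in mean] whenever $EY^2<\infty$.

For nested partitions $\mathcal P_1,\mathcal P_2,\dots$, let $A_n(x)$ be the cell of $\mathcal P_n$ containing $x$. The semi-recursive partitioning estimate is

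$$m_n(x)=\frac{\sum_{i=1}^nY_iI_{A_i(x)}(X_i)}{\sum_{i=1}^nI_{A_i(x)}(X_i)}\qquad(0/0:=0).\tag{1.1}$$

Each cell stores a sum and a count, which its children inherit. For deterministic partitions, Györfi *et al.* (1998) studied universal consistency of (1.1). Walk (2001, Theorem 2.2) proved strong universal pointwise consistency when the cells shrink and their volumes have divergent sum. Related results concern modified local averages (Algoet and Györfi (1999)) and nearest neighbors (Walk (2008)).

Nested partitions describe a growing tree, and in practice the responses determine how it grows. Call the sets $\{x:x^{(k)}\le t\}$, $t\in[-\infty,\infty]$, and their complements *cuts*. For a batch $(x_i,y_i)$, $i\le L$, with mean response $\bar y$, let $\hat p$ be the fraction of its points in the cut $S$, and put

$$N(S)=\sum_{i=1}^L(y_i-\bar y)I_S(x_i),\qquad T(S)=\frac{|N(S)|}{\sqrt{\hat p(1-\hat p)}}.\tag{1.2}$$

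Splitting by $S$ lowers the residual sum of squares by $T(S)^2/L$. A cut maximizing $T$ is called *optimal*. This is the CART rule of Breiman *et al.* (1984).

The *greedy online tree* with batch sizes $L_0,L_1,\dots$ starts from the leaf $\mathbb R^d$ of depth $0$. A leaf of depth $j$ collects the first $L_j$ observations that fall into it after its creation. It is then divided by an optimal cut for this batch, and the nonempty pieces become leaves of depth $j+1$. Ties, including the position of the threshold between data points, are resolved by any measurable rule. The partition $\mathcal P_n$ consists of the leaves present just before $Z_n$ arrives. Trees for data streams are grown in this manner, usually with a sequential test deciding when to split (Domingos and Hulten (2000), Ikonomovska *et al.* (2011), Amoukou *et al.* (2026)).

The difficulty is that nothing in the greedy rule forces the cells to shrink. The general theorems of Breiman *et al.* (1984), Gordon and Olshen (1984) and Nobel (1996) assume or enforce shrinking. Denil *et al.* (2013) and Wager and Athey (2018) randomize the splits, use separate responses for splitting and estimation, and restrict the distribution. Bladt and Lemvig (2026) obtain almost sure convergence for trees with such a separation under regularity assumptions. For the unmodified rule applied to a whole sample, consistency is known for additive models (Scornet *et al.* (2015), Klusowski and Tian (2024)) and under an impurity decrease condition (Chi *et al.* (2022)). Examples where greedy splitting fails are given by Devroye *et al.* (1996, Chapter 20) and Biau *et al.* (2008). We know of no universal consistency theorem for a tree grown by (1.2) alone.

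We first prove a strong law for (1.1) with data-dependent nested partitions (Theorem 2.1). We then show that the greedy online tree is universally consistent if $L_j\ge2d+1$ and $\sum(\log L_j)/L_j=\infty$, and that a first moment suffices if $\sum1/L_j=\infty$ (Theorem 2.2). No randomization, balance constraint, pruning or truncation is used, and every response serves both for splitting and for estimation. For $d\ge2$ and nondecreasing batch sizes, divergence of $\sum(\log L_j)/L_j$ is necessary (Theorem 2.3).

The proof of Theorem 2.2 compares two bounds. The cuts along a branch carry a finite total amount of information about $(X,Y)$. But as long as both $X$ and $Y$ vary within the cell, an optimal cut for $L$ observations carries expected information of order at least $1/L$, or $(\log L)/L$ under a second moment.

Section 2 states the results and Section 3 contains the proofs.

## 2. Results

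Let $\Theta$ be an auxiliary random element independent of $Z,Z_1,Z_2,\dots$. Partitions $(\mathcal P_n)$ are *predictable* if the cells of $\mathcal P_n$ are the level sets of a label $\pi_n(x)\in\mathbb N$ that is jointly measurable in $(\Theta,Z_1,\dots,Z_{n-1},x)$. Put

$$\mathcal G_n=\sigma\big(\Theta,Z_1,\dots,Z_n,\pi_1(X),\dots,\pi_{n+1}(X)\big),\qquad \mathcal G=\sigma\Big(\bigcup_n\mathcal G_n\Big).$$

Let $m_n^\psi$ denote (1.1) with $\psi(Z_i)$ in place of $Y_i$, the partitions being unchanged.

**THEOREM 2.1.** *Let $(\mathcal P_n)$ be predictable and nested, with*

$$\sum_n\mu(A_n(X))=\infty\quad\text{a.s.}\tag{2.1}$$

*If $E|\psi(Z)|<\infty$, then $m_n^\psi(X)\to E(\psi(Z)\mid\mathcal G)$ a.s., and*

$$P\Big[\sup_n|m_n^\psi(X)|>t\Big]\le\frac{8E|\psi(Z)|}{t},\qquad t>0.\tag{2.2}$$

*If also $\operatorname{diam}A_n(X)\to0$ a.s., then a.s. $m_n(x)\to m(x)$ mod $\mu$.*

Walk (2001) shows that his assumptions imply (2.1), so this contains his Theorem 2.2. The next theorem is our main result.

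**THEOREM 2.2.** *Let $m_n$ be the estimate (1.1) on the greedy online tree, with $L_j\ge2d+1$ for all $j$. Assume one of the following:*

a) $E|Y|<\infty$ *and* $\sum_j1/L_j=\infty$;

b) $EY^2<\infty$ *and* $\sum_j(\log L_j)/L_j=\infty$.

*Then a.s. $m_n(x)\to m(x)$ mod $\mu$. More generally, for every function $\psi$ of $y$ with $E|\psi(Y)|<\infty$,*

$$\text{a.s.}\quad m_n^\psi(x)\to E(\psi(Y)\mid X=x)\ \text{ mod }\mu .$$

*If in addition $E|Y|^p<\infty$ for some $p>1$, then $\int|m_n-m|^pd\mu\to0$ a.s. and in mean.*

Thus the tree also estimates conditional probabilities, although its cuts compare only means.

**THEOREM 2.3.** *Let $d\ge2$, and let $L_j\ge3$ be nondecreasing with $\sum_j(\log L_j)/L_j<\infty$. There is a function $m:[0,1]^d\to\{-1,1\}$ such that, for uniform $X$, $Y=m(X)$ and any tie-breaking rule, the estimate (1.1) on the greedy online tree satisfies*

$$P\Big[\mu\{x:|m_n(x)-m(x)|\ge1\}\ge\tfrac14\ \text{ for all }n\Big]>0.$$

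The two theorems give the following characterization.

**COROLLARY.** *Let $d\ge2$, and let $L_j\ge2d+1$ be nondecreasing. For (1.1) on the greedy online tree, weak and strong universal consistency are each equivalent to*

$$\sum_j\frac{\log L_j}{L_j}=\infty .$$

*For $L_j=2d+1+\lfloor j^a\rfloor$, $a>0$, strong universal pointwise consistency holds if and only if $a\le1$.*

*Remark 2.1.* Theorem 2.2 remains true if each leaf chooses its batch size from past data at its creation, provided the series diverges a.s. along the branch of $X$. Its conclusions also hold for every integrable $Y$ if each leaf ends its batch by an arbitrary stopping rule, after at least $2d+1$ and at most a fixed number of observations. A Hoeffding test with fixed confidence level and fixed tie threshold imposes such an upper bound.

*Remark 2.2.* Suppose in Theorem 2.2 that $Y$ is bounded and $L_j/\log j\to\infty$. Then the ordinary mean of the last completed batch on the branch of $x$ also converges a.s. to $m(x)$ mod $\mu$. Theorem 2.3 holds for every estimate that is constant on the leaves.

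*Remark 2.3.* We do not decide whether the series condition in b) suffices under a first moment alone. Our results give no rates, and they do not cover trees that reuse one sample at all depths.

## 3. Proofs

Lemma 3.1 yields Theorem 2.1. Lemma 3.2 bounds the information along a branch from above. Lemmas 3.3 and 3.6 bound the information of an optimal cut from below, for small and large batches respectively.

We identify a cut $S$ with $S\times\mathbb R$. The cuts form $2d$ *chains*, that is, families ordered by inclusion. Unions and intersections within a chain are monotone limits of sequences, and the suprema below reduce to countable ones.

Let $\tau_1<\tau_2<\cdots$ be the times $n$ with $X_n\in A_n(X)$, and let $\tau_0=0$. By the conditional Borel–Cantelli lemma, (2.1) holds if and only if all $\tau_k$ are a.s. finite. Put $\mathcal H_k=\mathcal G_{\tau_k}$. These $\sigma$-algebras increase to $\mathcal G$.

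**LEMMA 3.1.** *For predictable nested partitions satisfying (2.1), $Z_{\tau_{k+1}}$ and $Z$ have the same conditional law given $\mathcal H_k$.*

PROOF. We exchange the query with an observation, as in Stone (1977). Let $H\in\mathcal H_k$. The event $H\cap[\tau_{k+1}=n]$ is the intersection of an event in $\mathcal G_{n-1}$ with $[\pi_n(X)=\pi_n(X_n)]$. On the latter event, nestedness gives $\pi_i(X)=\pi_i(X_n)$ for all $i\le n$. The intersection is therefore invariant under exchanging $Z$ and $Z_n$. Hence, for $\psi\ge0$,

$$E\,I_{H\cap[\tau_{k+1}=n]}\psi(Z_n)=E\,I_{H\cap[\tau_{k+1}=n]}\psi(Z).$$

Sum over $n$. □

In particular, $(Z_{\tau_k})$ is conditionally identically distributed in the sense of Berti *et al.* (2004), who proved a strong law for such sequences.

Let $Q$ be a law on $\mathbb R^d\times\mathbb R$, write $Q\psi=\int\psi\,dQ$, and let $\Psi$ be a countable family of nonnegative integrable functions. For a cut $S$ put $p=Q(S)$ and $q_\psi=Q(\psi I_S)/Q\psi$. Define its *information* by

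$$J(S)=J_Q(S)=\sum_{\psi\in\Psi}\sqrt{Q\psi}\;h^2(p,q_\psi),$$

where $h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$ and terms with $Q\psi=0$ are omitted. Both $J$ and $T$ are unchanged when $S$ is replaced by its complement.

We have $|q-p|\le h(2\sqrt p+h)$ and $q\le2p+2h^2$. Thus $J(S)\le\iota$ implies, for $\psi\in\Psi$,

$$|Q(\psi I_S)-pQ\psi|\le2\sqrt{p\iota}\,(Q\psi)^{3/4}+\iota\sqrt{Q\psi},\tag{3.1}$$

$$Q(\psi I_S)\le2pQ\psi+2\iota\sqrt{Q\psi}.\tag{3.2}$$

Now consider the greedy online tree. Almost surely every $A_n(X)$ has positive measure, and a leaf of positive measure eventually completes its batch. So (2.1) holds, and $X$ lies in a cell $A^j$ of each depth $j$, created at a finite $(\mathcal G_n)$-stopping time $\sigma_j$. The $\sigma$-algebras $\mathcal F_j=\mathcal G_{\sigma_j}$ increase to $\mathcal G$.

Let $Q_j$ be the normalized restriction of the law of $Z$ to $A^j\times\mathbb R$. Given $\mathcal F_j$, the point $Z$ has law $Q_j$ and is independent of the observations after time $\sigma_j$. The batch of $A^j$ is then an i.i.d. sample from $Q_j$. Let $S_j$ be the cut chosen for it.

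**LEMMA 3.2.** $\displaystyle E\sum_jJ_{Q_j}(S_j)\le2\sum_{\psi\in\Psi}\sqrt{E\psi(Z)}.$

PROOF. Condition on $\mathcal F_j$ and on all observations. With probability $p=Q_j(S_j)$ we have $Q_{j+1}\psi=(q_\psi/p)Q_j\psi$. Otherwise the factor is $(1-q_\psi)/(1-p)$. The conditional mean of $\sqrt{Q_{j+1}\psi}$ is therefore

$$\sqrt{Q_j\psi}\Big(\sqrt{pq_\psi}+\sqrt{(1-p)(1-q_\psi)}\Big)=\sqrt{Q_j\psi}\,\big(1-\tfrac12h^2(p,q_\psi)\big).$$

Take expectations and sum over $j$ and $\psi$. □

**LEMMA 3.3.** *Let $L^*\ge2d+1$. Let $R_0,R_1\subset\mathbb R^d\times\mathbb R$ be boxes on opposite sides of some cut, whose projections on the $y$-axis have lengths at most $\varepsilon$ and distance $\rho>\varepsilon\sqrt{2L^*}$. Assume $Q(R_i)\ge\alpha>0$ and $I_{R_i}\in\Psi$ for $i=0,1$. Draw $L^*$ independent points from $Q$. With probability at least $\frac12\alpha^{L^*}(8d)^{-2d}$, for all $L$ with $2d+1\le L\le L^*$, every optimal cut for the first $L$ points satisfies*

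$$J(S)\ge\sqrt\alpha/(32d)^2.$$

PROOF. With probability at least $\alpha^{L^*}$ the first point lies in $R_1$ and all others lie in $R_0$. Condition on this event, and write $Q^i=Q(\cdot\mid R_i)$.

A cut isolating the first point exists and leaves a residual sum of squares at most $L^*\varepsilon^2$. Any other cut leaves at least $\rho^2/2$. So every optimal cut isolates the first point. Let $S$ be the side containing it.

In each chain, the union of the cuts of $Q^1$-measure at most $1/(4d)$ has measure at most $1/(4d)$. With probability at least $1/2$ the first point avoids these $2d$ unions, and then $Q^1(S)>1/(4d)$.

In each chain, the intersection of the cuts of $Q^0$-measure at least $1/(8d)$ has measure at least $1/(8d)$. Independently, with probability at least $(8d)^{-2d}$, the next $2d$ points fall into these respective intersections. Then $Q^0(S)<1/(8d)$.

On both events one of $Q^0(S),Q^1(S)$ differs from $Q(S)$ by at least $1/(16d)$. Now use $h^2(p,q)\ge(p-q)^2/4$. □

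The next lemma is a standard inequality of Fuk–Nagaev type.

**LEMMA 3.4.** *Let $(x_i,\zeta_i)$, $i\le L$, be independent copies of a random pair $(x,\zeta)$. Let $\mathcal S$ be a subfamily of a chain, with union $S^*$, and put $a=LE\zeta^2I_{S^*}(x)<\infty$. For $t>0$,*

$$P\Big[\sup_{S\in\mathcal S}\Big|\sum_i\zeta_iI_S(x_i)-LE\zeta I_S(x)\Big|>2t\Big]\le C\Big(\frac{a^2}{t^4}+LE\min\Big(\frac{\zeta^4}{t^4},1\Big)I_{S^*}(x)\Big),$$

*where $C$ is absolute. The probability is also at most $Ca/t^2$.*

PROOF. We may assume $a\le t^2$. Replace $\zeta$ by $\zeta'=\zeta I_{[|\zeta|\le t]}$. This changes the sums with probability at most $LP[|\zeta|>t,\ x\in S^*]$, and changes their means by at most $a/t\le t$.

After symmetrization, and given the sample, the sums are partial sums of a single Rademacher series. By Doob's inequality, the fourth moment of the centered supremum for $\zeta'$ is at most

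$$CE\Big(\sum_i\zeta_i'^2I_{S^*}(x_i)\Big)^2\le C\big(a^2+LE\zeta'^4I_{S^*}(x)\big).$$

Markov's inequality gives the first bound. The second follows from $\min(u^2,1)\le u$ for $u\ge0$. □

For the next two lemmas, fix a cut $\Gamma$ and $0<\beta<1/2$, and assume

$$\beta\le Q(\Gamma)\le1-\beta,\quad Q[|y|>1]\ge\beta,\quad|Qy|\le\tfrac18,\quad Q\big(|y|I_{[|y|>1/\beta]}\big)\le\tfrac18.\tag{3.3}$$

Constants $C$ depend only on $\beta$ and $d$. We take $L$ large and put $\ell=\log L$. All $o(\cdot)$ terms are uniform in $Q$.

A point has *level* $0$ if $|y|\le1$, and level $k\ge1$ if $2^{k-1}<|y|\le2^k$. Its *type*, one of four, records its side of $\Gamma$ and whether $y\ge0$. A *class* $B$ consists of all points of one level $k_B$ and one type. By (3.3),

$$w_B:=Q(B)\le C2^{-k_B}.$$

We require that $\Psi$ contain $I_B$ and $2^{-k_B}|y|I_B$ for every class.

Let $K$ be the largest level of a class with $w_B\ge1/(L\ell^2)$. Then $K\le C\ell$ and

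$$Q[|y|>2^K]\le4\sum_k\min\big(L^{-1}\ell^{-2},C2^{-k}\big)\le\frac C{L\ell}.\tag{3.4}$$

By (3.3), therefore, $K\ge1$, and $b:=Q(yI_{[|y|\le2^K]})$ satisfies $|b|\le1/2$. Put $\xi=y-b$, so that $|\xi|\le2^{k_B+1}$ on $B$. In the next two lemmas, sums over $B$ run over classes of level at most $K$.

A *weight* is a function $f=\sum_Bf_BI_B\ge0$ with $Qf\le1$. An *$f$-sample* results from $L$ independent trials, each producing a point according to the subprobability $f\,dQ$ and otherwise nothing. Put

$$U_f(S)=\sum_{\text{points obtained}}\xi\,(I_S-p),\qquad v_f^2=L\sum_Bf_B4^{k_B}w_B,\qquad\tilde p=\max(p,1/L).$$

**LEMMA 3.5.** *Let $\iota>0$. Outside an event of probability at most $C(\ell^{-1/3}+L\iota\sum_Bf_B\sqrt{w_B})$, all cuts with $J(S)\le\iota$ satisfy*

$$|U_f(S)|\le C\sqrt{\tilde p}\,\Big(\ell^{1/3}v_f+L\sqrt\iota\sum_Bf_B2^{k_B}w_B^{3/4}\Big).$$

PROOF. It suffices to treat the family $\mathcal S$ of cuts with $J(S)\le\iota$ in one chain. Let $D_B$ be the union of those $S\in\mathcal S$ with $Q(B\cap S)>4pw_B$. By (3.2) and the definition of $D_B$,

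$$Q(B\cap D_B)\le4\iota\sqrt{w_B},\qquad Q(B\cap S\setminus D_B)\le4pw_B\quad(S\in\mathcal S).\tag{3.5}$$

Set $D=\bigcup_B(B\cap D_B)$. The sample meets $D$ with probability at most $4L\iota\sum_Bf_B\sqrt{w_B}$. Otherwise, with $\zeta=\xi I_{D^c}$,

$$U_f(S)=\Big\{\sum\zeta I_S-LQ(f\zeta I_S)\Big\}+L\big\{Q(f\zeta I_S)-pQ(f\xi)\big\}-p\Big\{\sum\xi-LQ(f\xi)\Big\}.\tag{3.6}$$

Put $u=\ell^{1/3}v_f$. By Chebyshev's inequality, the last brace is at most $u$ in absolute value, except with probability $4\ell^{-2/3}$.

For the middle brace, let $\psi$ be either of the two functions attached to $B$. By (3.1) and (3.5),

$$|Q(\psi I_{S\setminus D_B})-pQ\psi|\le\min\big(4pw_B,\ 2\sqrt{p\iota}\,w_B^{3/4}+5\iota\sqrt{w_B}\big)\le7\sqrt{p\iota}\,w_B^{3/4}.$$

The function $\xi I_B$ is a combination of these two functions with coefficients at most $2^{k_B}$ in absolute value. This gives the second term of the asserted bound.

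For the first brace, let $r$ be an integer with $0\le r\le\log_2L$. Apply Lemma 3.4 to $\{S\in\mathcal S:p\le2^{-r}\}$ with $t=u2^{-r/2}$, taking $\zeta=0$ in empty trials. By (3.5), $a\le C2^{-r}v_f^2$. The exceptional probabilities sum to at most

$$C\ell\frac{v_f^4}{u^4}+CL\sum_Bf_Bw_B\sum_r\min\Big(\frac{16^{k_B}2^r}{u^4},2^{-r}\Big)\le C\ell^{-1/3}+C\frac{v_f^2}{u^2}\le C\ell^{-1/3}.$$

Every $S\in\mathcal S$ belongs to one of these families with $2^{-r}\le2\tilde p$. □

**LEMMA 3.6.** *There is $\kappa=\kappa(\beta,d)\in(0,1)$ with the following property. Let $Q$ and $\Psi$ be as above, and let $\hat S$ be an optimal cut, selected in any way, for $L$ independent points from $Q$.*

a) *For $L\ge L^*(\beta,d)$ we have $EJ(\hat S)\ge\kappa/(10L)$.*

b) *Suppose also that $Qy^2\le1/\beta$ and $Q(y^2I_{[|y|>M]})\le\kappa$, and that $\Psi$ contains $y^+$, $y^-$, $y^2$ and $y^2I_{[|y|>M]}$. For $L\ge L^*(\beta,d,M)$ we have $EJ(\hat S)\ge\kappa\ell/(10L)$.*

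PROOF. Put $\iota_0=\kappa/L$ in a) and $\iota_0=\kappa\ell/L$ in b). Suppose that

$$EJ(\hat S)<\iota_0/10.\tag{3.7}$$

We derive a contradiction in five steps. The constants $C$ do not depend on $\kappa$ or $M$. Let $v=v_f$ for $f=I_{[|y|\le2^K]}$, and note that $v^2\ge L/2$.

*First step: the empirical counts.* For the batch, put $U(S)=\sum_i\xi_i(I_S(x_i)-p)$ and $W=\sum_i\xi_i$. Then

$$N(S)=U(S)-(\hat p-p)W.\tag{3.8}$$

By (3.4) and the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability $1-o(1)$,

$$\max_i|y_i|\le2^K,\qquad|W|\le\ell v,\qquad\sup_S|\hat p-p|\le L^{-1/3}.\tag{3.9}$$

For a suitable $\lambda=\lambda(d)\ge2$, with probability at least $0.99$,

$$p\le\lambda(\hat p+1/L)\quad\text{for all cuts}.\tag{3.10}$$

Indeed, within a chain, the intersection of the cuts with $Lp>\lambda k$ (if there are any) contains fewer than $k$ points with probability at most $e^{-\lambda k/8}$. Sum over $k\ge1$ and over the chains.

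Always $|\hat p-p|\le|\hat p-p|^{1/2}\max(p,\hat p)^{1/2}$. So (3.8)–(3.10) give, for $p\le1/2$,

$$T(S)\le C|U(S)|/\sqrt{\tilde p}+o(v).\tag{3.11}$$

*Second step: no cut has a large score.* We claim that, for small $\kappa$ and large $L$, with probability at least $0.9$,

$$|U(S)|\le C\sqrt{\kappa\ell\tilde p}\;v\quad\text{whenever }J(S)\le\iota_0.\tag{3.12}$$

In case a) this follows from (3.4) and Lemma 3.5 with $f=I_{[|y|\le2^K]}$. Indeed, $\sum_B\sqrt{w_B}\le C$, and the Cauchy–Schwarz inequality gives $\sum_B2^{k_B}w_B^{3/4}\le Cv/\sqrt L$.

In case b), decompose $U$ as in (3.6), with $f=1$ and $\zeta=\xi$. The last brace has variance at most $CL$. The middle brace is $\operatorname{Cov}_Q(y,I_S)$, whose absolute value is at most $C\sqrt{p\iota_0}$. For $p\ge\iota_0$ this follows from (3.1) for $y^\pm$. For $p<\iota_0$ it follows from the Cauchy–Schwarz inequality and (3.2) for $y^2$.

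In the first brace, write $\xi$ as the sum of $yI_{[|y|>M]}$ and a function bounded by $M+1$. Apply Lemma 3.4 to each part, using the dyadic families from the proof of Lemma 3.5. For the bounded part take $t=\ell^{1/3}(L2^{-r})^{1/2}$. The exceptional probabilities then sum to $O(\ell^{-1/3})$ for fixed $M$.

For the other part, (3.2) gives $a\le2\kappa(L2^{-r}+\ell)$. With $t=A(\kappa\ell L2^{-r})^{1/2}$, the second bound of Lemma 3.4 sums to at most

$$CA^{-2}\sum_{0\le r\le\log_2L}(\ell^{-1}+2^r/L)\le CA^{-2}.$$

A large constant $A$ gives (3.12).

By (3.7), $J(\hat S)\le\iota_0$ with probability at least $0.9$. Since $\hat S$ is optimal, (3.11) and (3.12) show that with probability at least $3/4$ we have (3.9), (3.10) and

$$\max_ST(S)\le C\sqrt{\kappa\ell}\;v.\tag{3.13}$$

*Third step: a perturbation of $Q$.* We construct a weight $\phi$ supported on classes of one type and of positive level. Put

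$$\Delta=L\sum_B\phi_B2^{k_B}w_B,\qquad\eta=Q\phi,\qquad dQ'=(1-\eta+\phi)\,dQ.$$

The weight will satisfy

$$\Delta\ge\beta\sqrt\ell\,v/80,\qquad2^K\le C\ell^{-3/4}\Delta,\qquad\phi\le\ell^3,\qquad LQ\phi^2\le\ell^4,\tag{3.14}$$

and the Kullback–Leibler divergence will satisfy

$$L\cdot\mathrm{KL}(Q'\|Q)\le\ell/100.\tag{3.15}$$

Suppose first that $2^K\le v\ell^{-1/4}$. By (3.3) and (3.4), the classes of positive level of some one type contribute at least $\beta v^2/8$ to $v^2$. On these classes set $\phi_B=\sqrt\ell\,2^{k_B}/(10v)$. Then $LQ\phi^2\le\ell/100$ and (3.14) holds. The inequality $\mathrm{KL}(Q'\|Q)\le Q(\phi-\eta)^2$ gives (3.15).

Suppose instead that $2^K>v\ell^{-1/4}$. Take a class $B$ of level $K$ with $w_B\ge1/(L\ell^2)$, and set $\phi=\ell^{3/4}I_B/(Lw_B)$. Then $\Delta=\ell^{3/4}2^K$, and (3.14) follows. Moreover,

$$L\cdot\mathrm{KL}(Q'\|Q)\le LQ\big((1+\phi)\log(1+\phi)\big)\le\ell^{3/4}\big(1+\log(1+\ell^3)\big)=o(\ell).$$

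In both cases (3.14) yields

$$\eta\le\ell^2/\sqrt L,\qquad v_\phi^2\le2^K\Delta\le C\ell^{-3/4}\Delta^2.\tag{3.16}$$

We now fix $\kappa$ so small that the right side of (3.13) is at most $\beta\Delta/12$.

*Fourth step: optimal cuts for the perturbed batch.* Independently, with probability $\eta$, replace each point of the batch by a fresh point of law $\phi\,dQ/\eta$. The result is an i.i.d. sample from $Q'$. Mark its statistics by primes, keeping $p$, $b$ and $J$ defined by $Q$. We work on the event where (3.9), (3.10) and (3.13) hold, and discard further events of probability $o(1)$.

The inserted points form a $\phi$-sample. The removed points of level at most $K$ form an $\eta I_{[|y|\le2^K]}$-sample. Both weights satisfy $f_B\le\ell^3$ and $f_B\sqrt{w_B}\le\ell^2/\sqrt L$. Put $\iota_1=L^{-9/10}$. There are at most $C\ell$ classes, and $2^{k_B}\sqrt{w_B}\le v/\sqrt L$. Hence

$$L\iota_1\sum_Bf_B\sqrt{w_B}\le C\ell^3L^{-2/5},\qquad L\sqrt{\iota_1}\sum_Bf_B2^{k_B}w_B^{3/4}\le C\ell^{7/2}L^{-1/5}v.$$

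By (3.16), $\ell^{1/3}v_f=o(\Delta)$ for both weights. Lemma 3.5 therefore gives

$$|U'(S)-U(S)|\le o(\Delta)\sqrt{\tilde p}\quad\text{whenever }J(S)\le\iota_1.\tag{3.17}$$

Since $\eta L\le\Delta$, Markov's inequality gives $|W'|\le\ell\Delta$. By (3.16) it also gives $\sup_S|\hat p'-p|\le2L^{-1/3}$. Furthermore, $\hat p'\ge\hat p/2$ for all cuts. Indeed, along a chain, more than half of the first $n$ points are replaced with probability at most $2^n\eta^{n/2}$, and these bounds sum to $o(1)$.

Let $J(S)\le\iota_1$, $p\le1/2$ and $\hat p'>0$. By (3.10), $\max(\tilde p,\hat p)\le C\hat p'$. By (3.8),

$$|N'(S)|\le|N(S)|+|U'(S)-U(S)|+CL^{-1/6}\ell\Delta\sqrt{\hat p'}.$$

Also $\hat p'(1-\hat p')\ge\hat p(1-\hat p)/4$ and $1-\hat p'\ge1/3$. Using (3.17), we obtain

$$T'(S)\le2T(S)+o(\Delta)\le\beta\Delta/6+o(\Delta).\tag{3.18}$$

This is trivial if $\hat p'=0$, and it extends to $p>1/2$ by taking complements.

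Now consider $\Gamma$. The contributions of the inserted points to $U'(\Gamma)$ all have the same sign. A point of level $k$ contributes at least $\beta2^k/4$ in absolute value. The sum of $2^k$ over the inserted points has mean $\Delta$ and variance at most $v_\phi^2=o(\Delta^2)$.

Given the original batch, the contribution of the removed points has mean $\eta U(\Gamma)$ and variance at most $\eta\sum_i\xi_i^2$. This variance is $o(v^2)$ in probability. With (3.8) we get

$$|N'(\Gamma)|\ge\beta\Delta/4-|N(\Gamma)|-o(\Delta).$$

Since $T\ge2|N|$ for any batch,

$$T'(\Gamma)\ge\beta\Delta/2-T(\Gamma)-o(\Delta)\ge\beta\Delta/3.$$

Compare this with (3.18). With probability at least $1/2$, every optimal cut for the perturbed batch has $J(S)>\iota_1$.

*Fifth step: return to $Q$.* Let $\theta$ be the probability that every optimal cut for a batch from $Q$ has $J(S)>\iota_1$. The data processing inequality and (3.15) give

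$$\tfrac12\log(1/\theta)-\log2\le\ell/100.$$

Thus $\theta\ge L^{-1/50}/4$, and $EJ(\hat S)\ge\theta\iota_1\ge L^{-0.92}/4$. For large $L$ this contradicts (3.7). □

**PROOF OF THEOREM 2.1.** Put $V=\psi(Z)$ and $V_k=\psi(Z_{\tau_k})$. For $k\ge1$ and $\tau_k\le n<\tau_{k+1}$, $m_n^\psi(X)$ is the mean of $V_1,\dots,V_k$. By Lemma 3.1, each $V_k$ has the law of $V$.

We use Kolmogorov's truncation. Fix $t>0$, and set

$$V_k'=V_kI_{[|V_k|\le kt]},\qquad c_k=E(V_k'\mid\mathcal H_{k-1})=E(VI_{[|V|\le kt]}\mid\mathcal H_{k-1}).$$

Then

$$\sum_kP[V_k\ne V_k']\le\frac{E|V|}t,\qquad\sum_k\frac{E(V_k'-c_k)^2}{k^2}\le2tE|V|.\tag{3.19}$$

The dominated form of Lévy's convergence theorem gives $c_k\to E(V\mid\mathcal G)$ a.s. The asserted convergence follows from (3.19), the Borel–Cantelli lemma and the martingale strong law.

By the Hájek–Rényi inequality for martingales, $\sup_kk^{-1}|\sum_{i\le k}(V_i'-c_i)|$ exceeds $t$ with probability at most $2E|V|/t$. By Doob's inequality, $\sup_k|c_k|$ exceeds $t$ with probability at most $E|V|/t$. Hence $P[\sup_n|m_n^\psi(X)|>2t]\le4E|V|/t$, which is (2.2).

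If the diameters tend to zero, then $E(g(X)\mid\mathcal G_n)\to g(X)$ a.s. for bounded continuous $g$. So $X$ is $\mathcal G$-measurable up to null sets, and $E(Y\mid\mathcal G)=m(X)$. Fubini's theorem gives the last assertion. □

**PROOF OF THEOREM 2.2.** Let $Q_\infty$ be the conditional law of $Z$ given $\mathcal G$. We first show that

$$\text{a.s., }x\text{ or }y\text{ is constant under }Q_\infty.\tag{3.20}$$

Consider all choices of a cut $\Gamma$ with rational threshold, a rational change of scale $y\mapsto(y-c)/s$ with $s>0$, an integer $M$, and two rational open boxes $R_0,R_1$. The change of scale does not affect which cuts are optimal.

For each choice, let $\Psi$ consist of $I_{R_0}$, $I_{R_1}$ and the two functions attached to each class of the rescaled response. In case b), add the four functions of Lemma 3.6 b). A class of level $k$ has probability $O(2^{-k})$, so $\sum_{\psi}\sqrt{E\psi(Z)}<\infty$. By Lemma 3.2, almost surely and for all these countably many choices,

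$$\sum_jE\big(J_{Q_j}(S_j)\mid\mathcal F_j\big)<\infty.\tag{3.21}$$

Also, a.s. $Q_jg\to Q_\infty g$ for each of the countably many integrable functions $g$ occurring in the hypotheses of Lemmas 3.3 and 3.6 with rational $\beta$.

Fix an outcome with these properties, and suppose that neither $x$ nor $y$ is constant under $Q_\infty$. Choose $\Gamma$, then $c,s$, and then a rational $\beta$, such that $Q_\infty$ satisfies (3.3) with strict inequalities. In case b), require also $Q_\infty y^2<1/\beta$, and then choose $M$ with $Q_\infty(y^2I_{[|y|>M]})<\kappa(\beta,d)$. For all large $j$, Lemma 3.6 applies to $Q_j$ with one fixed $L^*\ge2d+1$.

The support of $Q_\infty$ contains two points that differ in both $x$ and $y$. Small rational boxes around them satisfy the hypotheses of Lemma 3.3 for this $L^*$, some $\alpha>0$, and $Q_j$ for all large $j$.

Use Lemma 3.3 when $L_j\le L^*$ and Lemma 3.6 otherwise. For some $\delta>0$ and all large $j$, the $j$th term of (3.21) is at least $\delta/L_j$ in case a), and at least $\delta(\log L_j)/L_j$ in case b). This contradicts (3.21) and proves (3.20).

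Now let $g(x)=E(\psi(Y)\mid X=x)$ and $\mathcal D=\sigma(\Theta,X,Z_1,Z_2,\dots)\supset\mathcal G$. Then $E(\psi(Y)\mid\mathcal D)=g(X)$. On the $\mathcal G$-measurable event where $x$ is constant under $Q_\infty$,

$$g(X)=E(g(X)\mid\mathcal G)=E(\psi(Y)\mid\mathcal G)\quad\text{a.s.}$$

On the $\mathcal G$-measurable event where $y$ is constant, $\psi(Y)=E(\psi(Y)\mid\mathcal G)$ a.s. Conditioning on $\mathcal D$ gives $g(X)=E(\psi(Y)\mid\mathcal G)$ there too. Theorem 2.1 and Fubini's theorem now yield the pointwise assertions.

Finally, the sublinear map $\psi\mapsto\sup_n|m_n^\psi(X)|$ is bounded on $L^\infty$ and satisfies (2.2). By Marcinkiewicz interpolation, $E\int\sup_n|m_n|^pd\mu<\infty$ if $E|Y|^p<\infty$ and $p>1$. Dominated convergence completes the proof. □

**PROOF OF THEOREM 2.3.** We use stripes beside a checkerboard, an idea taken from Biau *et al.* (2008), and fit the widths to the batch sizes.

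Put $e_j=(\log L_j)/L_j$, which is nonincreasing and summable. Let $R=2^{14}$ and

$$\varepsilon_j=\min\Big(\varepsilon^*,\ C_1\max_{i\le j}2^{i-j}e_i\Big).$$

The constant $C_1=C_1(d)$ is fixed below. Then $\varepsilon^*>0$ is taken so small that $u_\infty:=2R\sum_j\varepsilon_j\le1/2$. We have $\varepsilon_j/2\le\varepsilon_{j+1}\le\varepsilon_j$ for all $j$, and $\varepsilon_j\ge C_1e_j$ for large $j$.

Divide $0\le x^{(1)}<u_\infty$ into consecutive groups $0,1,\dots$ of stripes. Group $j$ has $2R$ stripes of width $\varepsilon_j$, on which $m$ equals $1,-1,1,-1,\dots$. On the remaining region put

$$m(x)=\operatorname{sign}\Big(x^{(1)}-\frac{1+u_\infty}2\Big)\operatorname{sign}\Big(x^{(2)}-\frac12\Big),\qquad\operatorname{sign}0:=1.$$

Consider a leaf $\{x^{(1)}>u\}$ of depth $j$, with $u$ in a group $i\le j$. Let $Q$ be the conditional law on it, and write $\varepsilon=\varepsilon_i$. Call its split *short* if it uses the first coordinate and a threshold in $(u,u+R\varepsilon)$. Group $i+1$ has length at least $R\varepsilon$. So after a short split the right child has the same form, with its boundary in a group of index at most $j+1$. Up to null sets, the root has this form with $u=0$.

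For a cut $S$ put $\gamma(S)=|\operatorname{Cov}_Q(y,I_S)|/\sqrt{p(1-p)}$. This vanishes for cuts in coordinates other than the first. The function $F(t)=EYI_{[X^{(1)}\le t]}$ lies in $[0,\varepsilon]$ for $t\ge u$ and vanishes for $t\ge u_\infty$. For $S=\{x^{(1)}\le t\}$ with $u<t<1$,

$$p=\frac{t-u}{1-u},\qquad\operatorname{Cov}_Q(y,I_S)=\frac{F(t)-(1-p)F(u)}{1-u}.$$

The covariance is at most $4(1-p)\varepsilon$ in absolute value. So every cut that is not short has

$$\gamma(S)\le4\sqrt{\varepsilon/R}=\sqrt\varepsilon/32.$$

The first stripe beginning to the right of $u$ has width at least $\varepsilon/2$ and ends by $u+2\varepsilon$. Across it the covariance changes by at least $\varepsilon/4$. At one of its endpoints, therefore, $\gamma(S)\ge\sqrt\varepsilon/16$.

We next show that, with probability at least $1-1/L_j$,

$$\sup_S|T(S)/L_j-\gamma(S)|\le C_2\sqrt{e_j},\qquad C_2=C_2(d).\tag{3.22}$$

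Apply Bernstein's inequality to the cuts whose probability is a multiple of $1/L_j$, and extend by monotonicity. With the stated probability, the empirical measure of every set $S\cap[y=\pm1]$ is within $C(\sqrt{pe_j}+e_j)$ of its $Q$-measure.

Let $p\le1/2$, and let $C'$ be a large constant. If $p\le C'e_j$, both terms in (3.22) are $O(\sqrt{e_j})$, because $\gamma\le2\sqrt p$ and $T/L_j\le2\sqrt{\hat p}$. If $p>C'e_j$, the covariance has error $O(\sqrt{pe_j})$ and the denominator has relative error $O(\sqrt{e_j/p})$. This proves (3.22).

Choose $C_1>(64C_2)^2$. For all large $j$ the split is then short with conditional probability at least $1-1/L_j$.

For every $j$ this conditional probability is positive. To see this, let the first batch point lie in the first stripe beginning to the right of $u$, and all others in the next stripe. Let the first point lie between the second and third in every other coordinate. Only short cuts then give zero residual sum of squares.

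Since $\sum1/L_j<\infty$, all splits along this branch are short with positive probability. In that event the checkerboard, which has measure at least $1/2$, is never divided. An estimate that is constant on it has error at least $1$ on half of it. □

**PROOF OF REMARKS 2.1 AND 2.2.** Lemma 3.2 does not depend on how a batch ends. If $L_j$ is $\mathcal F_j$-measurable, the proof of Theorem 2.2 applies unchanged. Under a stopping rule bounded by $L^*$, the batch is an initial segment of the next $L^*$ observations in $A^j$. If (3.20) failed, Lemma 3.3 would then keep the terms of (3.21) bounded away from zero for large $j$.

In Remark 2.2, Hoeffding's inequality and the Borel–Cantelli lemma show that the batch mean at depth $j$ differs from $Q_jy$ by $o(1)$ a.s. The proof of Theorem 2.2 gives $Q_jy\to E(Y\mid\mathcal G)=m(X)$. The proof of Theorem 2.3 used only that the estimate is constant on leaves. □
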